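# Computing the Network $L_p$ Compromise of Convex Resource Allocation in a Near-Optimal Number of Rounds, for $p\ge 2$

Claude

*Autonomous unpublished manuscript*

**Abstract—** A network of $N$ agents shares one divisible resource. Each agent holds $K$ nonnegative convex costs of its scalar allocation, which ranges over a bounded interval. This article determines, up to logarithmic factors, how many communication rounds are needed in the worst case to minimize the $L_p$ norm of the $K$ network costs within a factor $1+\varepsilon$, for every $2\le p\le\infty$. On any connected graph of diameter $D$, a deterministic algorithm takes $\tilde O(D\sqrt{\min\{p,1/\varepsilon\}/\varepsilon})$ rounds and sends $O(K)$ numbers per link and round. It allows an additive tolerance in the cost and the resource balance, which enters the bound logarithmically. No Lipschitz, curvature or width parameter appears. A matching lower bound holds for all randomized algorithms with polynomially long messages, on suitable trees and with a number of objectives polynomial in $1/\varepsilon$ and $\log N$. The algorithm also solves explicit min–max resource sharing linear programs, including fractional scheduling on unrelated machines, in $\tilde O(1/\varepsilon)$ parallel steps of linear work.

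**Index Terms—** Compromise solutions, distributed algorithms, multiobjective optimization, resource allocation, round complexity.

## I. INTRODUCTION

An allocation of power, bandwidth or workload is usually judged by several network totals, such as operating cost and emissions. A classical way to settle their conflict is the compromise solution of Yu [2], which minimizes the $L_p$ distance to an ideal point. When the costs are held by different agents, the practical question is how long they must communicate to find it.

The distributed methods in [3] and [4] optimize weighted sums of the objectives. Li and Ding [1] seek a method that needs no prior information and scales to large networks. They give each agent a local $L_p$ index and prove asymptotic convergence to the minimizer of the sum of these indices, for strongly convex costs. Two questions remain. A sum of local compromises can be far from a compromise between the network totals (Remark 2). Moreover, asymptotic convergence does not say how the running time depends on the network and the costs.

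The closest quantitative results concern $p=\infty$, which is a form of min–max resource sharing [5]. Bounds that do not depend polynomially on the size of the coefficients are called *width independent*, and go back to Luby and Nisan [6]. For packing linear programs, $\tilde O(\varepsilon^{-2})$ parallel iterations suffice [7], and a sequential method attains the dependence $\varepsilon^{-1}$ [9]. Recently, Diakonikolas and Kornowski [10] showed that packing and covering programs take $\tilde\Theta(1/\varepsilon)$ matrix–vector products. In resource sharing, however, each agent adds a constraint of its own, so the program is of mixed packing–covering type. The best width-independent bounds we know for that class are $\tilde O(\varepsilon^{-3})$ parallel iterations [7], implemented in $\tilde O(D\varepsilon^{-3})$ rounds in [11], and nearly linear sequential work times $\varepsilon^{-2}$ [8]. The rate $\varepsilon^{-1}$ in [13] carries a factor of the width. As for lower bounds, those of [14] concern oracle-based algorithms, and the unconditional ones of [15] concern exact linear programming in fixed dimension.

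Two difficulties stand in the way of acceleration. First, many agents react to the same objective weights at once, and their joint reaction can overload one objective. Second, the proper step size of an agent depends on the optimal weights, which are unknown.

This article overcomes both and shows that the optimal number of network traversals, up to logarithmic factors, is

$$\sqrt{P/\varepsilon},\qquad P=\min\{p,1/\varepsilon\},\qquad 2\le p\le\infty .$$

Thus the Euclidean compromise takes about $\varepsilon^{-1/2}$ traversals and the Chebyshev compromise about $\varepsilon^{-1}$. Theorem 1 gives the algorithm for convex costs on every connected graph. Theorem 2 gives the lower bound, on a family of trees with sufficiently many objectives, without restricting what the messages encode.

The main device is a regularizer made of nested norms. It controls the joint reaction of all agents in each objective, is bounded at the optimum, and can be minimized in polylogarithmically many traversals. Several ingredients come from earlier work. The outer loop follows acceleration by optimistic regret minimization [16]. Letting the weights enter the regularizer is Sherman's idea [12], also used in [13]. The inner iteration is analyzed by relative entropy, as in Arimoto's method [17]. Pointer chasing was used for distributed lower bounds in [19].

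Section II gives the model and the problem. Section III presents and analyzes the algorithm. Section IV constructs the worst-case examples, and Section V concludes.

*Notations:* Powers, absolute values and inequalities of vectors are coordinatewise, with $0^0=1$. The all-ones vector is $\mathbf 1$, and logarithms are natural. An $\eta$-minimizer has value within $\eta$ of the infimum. The symbol $\tilde O$ hides powers of the logarithms of the problem size and the inverse accuracies.

## II. PRELIMINARIES AND PROBLEM FORMULATION

### A. Communication Model

The agents are the vertices of an undirected graph and have distinct identifiers of $O(\log N)$ bits. In each synchronous *round*, an agent sends one message of bounded bit length to each neighbor. Local computation is exact and is not counted.

In a connected graph of diameter $D$, a spanning tree of depth at most $D$ can be built in $O(D)$ rounds [21]. A *sweep* adds vectors of length $O(K)$ along this tree and broadcasts their sum. It takes $O(D)$ rounds.

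### B. Preliminary Lemmas

**Lemma 1 [20]:** For $1<r\le2$ and real vectors $u,v$,

$$\|u\|_r^2+\|v\|_r^2-2\left\|\tfrac{u+v}{2}\right\|_r^2\ge\tfrac{r-1}{2}\|u-v\|_r^2 .$$

In pointer chasing, Alice holds $f_A$ and Bob holds $f_B$, both mapping $\{1,\dots,m\}$ to itself. Put $f_l=f_A$ for odd $l$ and $f_l=f_B$ for even $l$. Let $v_0=1$ and $v_l=f_l(v_{l-1})$.

**Lemma 2 [18, Th. 1.2 and Cor. 1.3]:** A public-coin protocol in which Alice speaks first, at most $T-1$ messages are sent, and the parity of $v_T$ is found with probability at least $2/3$, uses $\Omega(m/T)$ bits.

**Lemma 3:** Let $f,h$ be convex on a convex set and $\lambda_-<\lambda_+$, where $h$ is affine or $\lambda_-\ge0$. Suppose that for any $\lambda\in[\lambda_-,\lambda_+]$ a routine returns an $\eta$-minimizer $\xi_\lambda$ of $f+\lambda h$ with $|h(\xi_\lambda)|\le H$. Then $O(\log(2+(\lambda_+-\lambda_-)H/\eta))$ calls give a $2\eta$-minimizer of $f+\max\{\lambda_-h,\lambda_+h\}$, as a convex combination of two outputs.

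*Proof:* Let $v$ be the infimum of the last function. Every output satisfies $f+\lambda h\le v+\eta$. If $h(\xi_{\lambda_-})\le0$ or $h(\xi_{\lambda_+})\ge0$, that output suffices. Otherwise bisection finds $\lambda<\lambda'\le\lambda+\eta/H$ with $h(\xi_\lambda)>0\ge h(\xi_{\lambda'})$. Mix these two points with weights that average their values of $h$ to zero. At the mixture, $f\le v+2\eta$ and $\max\{\lambda_-h,\lambda_+h\}\le0$. ∎

### C. Problem Formulation

Agent $i$ has an interval $X_i$, a demand $d_i\in X_i$ and a private cost vector $C_i=(C_i^1,\dots,C_i^K)$, where $K\ge2$. Let $F(x)=\sum_iC_i(x_i)$ and $U(x)=\|F(x)\|_p$. The problem is

$$U^*=\min\Big\{U(x):\ x_i\in X_i,\ \sum_ix_i=\sum_id_i\Big\}.\tag{1}$$

**Assumption 1:** Each $X_i$ is compact, and each $C_i^k$ is continuous, convex and nonnegative on it. Units are chosen so that each $X_i$ has length at most $1$ and $U(d)\le1$.

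**Assumption 2:** The graph is connected and has diameter $D$.

**Definition 1:** An allocation with $x_i\in X_i$ is an *$(\varepsilon,\tau)$-compromise* if

$$U(x)\le(1+\varepsilon)U^*+\tau,\qquad\Big|\sum_ix_i-\sum_id_i\Big|\le\tau .$$

Each agent has to output only its own $x_i$.

*Remark 1:* Costs measured from their local ideal values, as in [1], are nonnegative, and fixed weights can be absorbed into them. The strongly convex costs on $\mathbb R$ of [1] are covered by restricting each agent to the interval where all its costs are at most $U(d)$. Crude bounds suffice for choosing the units, since $\tau$ enters the running time only through its logarithm.

*Remark 2:* Let $K+1$ agents share one unit. Agent $k\le K$ incurs cost $x_k$ in objective $k$ only, and the last agent incurs $0.9K^{-1/p}x_{K+1}$ in every objective. The sum of the equally weighted local $L_p$ indices is minimized by giving everything to the last agent. An equal split among the others is better in *every* network total, by the factor $0.9K^{1-1/p}$. This does not contradict [1], where the network objectives carry unknown agent-dependent weights.

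## III. DISTRIBUTED ALGORITHM AND CONVERGENCE ANALYSIS

### A. Minimizing a Nested Norm

Let $1<r\le Q$. An *$[r,Q]$-norm* is a function on $\mathbb R^n_{\ge0}$ that depends on every coordinate and is built from the coordinates by finitely many operations

$$(f_1,\dots,f_s)\mapsto\Big(\sum_l\kappa_lf_l^{\,u}\Big)^{1/u},\qquad\kappa_l\ge0,\quad r\le u\le Q .$$

To minimize such a function $R$ on the probability simplex, start from a positive point and iterate

$$g=\nabla\log R(\xi),\qquad\xi_j^+=\frac{\xi_jg_j^{-\alpha}}{W},\qquad W=\sum_j\xi_jg_j^{-\alpha},\qquad\alpha=\frac1{Q-1}.\tag{2}$$

**Lemma 4:** Let $\xi^\circ$ minimize $R$ on the simplex. Put $I=\sum_j\xi^\circ_j\log(\xi^\circ_j/\xi_j)$ and $\Delta=\log(R(\xi)/R(\xi^\circ))$. Then (2) satisfies

$$I^++\alpha Q\Delta^+\le\Big(1-\frac{r-1}{Q}\Big)(I+\alpha Q\Delta).\tag{3}$$

*Proof:* By induction on the construction, $R^r$ is a convex function of $\xi^r$, and $R^Q$ is a concave function of $\xi^Q$. Both are homogeneous of degree one in these variables. Their tangent inequalities give, for $z\ge0$,

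$$\Big(\sum_j\xi_jg_j(z_j/\xi_j)^r\Big)^{1/r}\le\frac{R(z)}{R(\xi)}\le\Big(\sum_j\xi_jg_j(z_j/\xi_j)^Q\Big)^{1/Q}.$$

Take $z=\xi^+$ on the right. Since $1-\alpha Q=-\alpha$, the bound equals $W^{1/Q-1}$. Hence $\log W\le\alpha Q(\Delta-\Delta^+)$.

Take $z=\xi^\circ$ on the left. Jensen's inequality with weights $\xi^\circ_j$ gives

$$\sum_j\xi_j^\circ\log g_j+(r-1)I\le-r\Delta .$$

Substituting both estimates into $I^+=I+\alpha\sum_j\xi_j^\circ\log g_j+\log W$ yields

$$I^++\alpha Q\Delta^+\le(1-\alpha(r-1))I+(1-r/Q)\,\alpha Q\Delta .$$

This implies (3), since $I,\Delta\ge0$. ∎

### B. Algorithm Design

Fix $\varepsilon,\tau\in(0,1/2]$ and put $\varepsilon_0=\varepsilon/10$. First add $\tau/(2NK)$ to every cost, and replace $p$ by $\min\{p,(\log K)/\varepsilon_0\}$. These changes increase $U$ by at most $\tau/2$ and by a factor of at most $e^{\varepsilon_0}$, respectively. It therefore suffices to solve the modified problem within the factor $1+4\varepsilon_0$, with imbalance at most $\tau$. In the design and analysis below, $C_i$, $p$ and $U$ refer to the modified problem, for which

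$$\tau/(2K)\le U^*\le U(d)\le2.\tag{4}$$

The algorithm runs in phases. A phase starts from an allocation $x$ with imbalance $\beta=\sum_i(x_i-d_i)$, and rescales the costs so that $U(x)=1$.

**Options.** Agent $i$ considers the interval $\{z\in X_i:C_i(z)\le\mathbf 1\}$, on which each cost has total variation at most $2$. It cuts the interval into $O(NK/\varepsilon)$ pieces such that, on each piece, the variations of its costs sum to at most $\varepsilon_0/N$. The endpoints $z_j$, $j\in O_i$, are its *options*. There are $n=O(N^2K/\varepsilon)$ options in all.

For $j\in O_i$, put $a_j=C_i(z_j)$ and $\bar a_j=C_i(x_i)$. For $\xi\in\mathbb R^n_{\ge0}$, define

$$x_i(\xi)=x_i+\sum_{j\in O_i}\xi_j(z_j-x_i),\qquad y(\xi)=F(x)+\sum_j\xi_j(a_j-\bar a_j),$$

$$h(\xi)=\frac{\beta}{40}+\sum_i\big(x_i(\xi)-x_i\big).$$

**Parameters.** Choose an integer $L=\Theta(\log(NK/(\varepsilon\tau)))$ with $L\ge3$ and $e^L\ge\max\{2n,4K/(\varepsilon_0\tau)\}$ in all phases. Set

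$$r=1+\frac1L,\quad q=\min\{p,L\},\quad T=\Big\lceil500\big(p+\sqrt{p/\varepsilon_0}\big)\Big\rceil,\quad T_0=LT,$$

$$S=\frac{400p}{T}\le1,\quad\eta=\frac S{3T},\quad J=70L^2,\quad b=\frac{8TJ}{\tau}.$$

Let $\chi=1$ if $p>L$, and $\chi=0$ otherwise.

**Regularizer.** For $\xi\in\mathbb R^n$, define

$$\nu_k(\xi)=e\Big(\sum_j(a_{jk}^r+\bar a_{jk}^r)|\xi_j|^r\Big)^{1/r},\qquad\sigma_i(\xi)=e\Big(\sum_{j\in O_i}|\xi_j|^r\Big)^{1/r},$$

$$\rho(\xi)^2=\|\nu(\xi)\|_q^2+\|\sigma(\xi)\|_L^2 .$$

In dimension at most $2n$, the $\ell_1$ and $\ell_r$ norms differ by a factor of at most $e$. Hence

$$\sum_j(a_j+\bar a_j)|\xi_j|\le\nu(\xi)\le e\sum_j(a_j+\bar a_j)|\xi_j|,\qquad|y(\xi)-y(\xi')|\le\nu(\xi-\xi').\tag{5}$$

Likewise, $\sum_{j\in O_i}|\xi_j|\le\sigma_i(\xi)\le e\sum_{j\in O_i}|\xi_j|$. If $\xi\ge0$ and $\rho(\xi)\le1$, then $x_i(\xi)$ is a convex combination of $x_i$ and its options. Consequently,

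$$x_i(\xi)\in X_i,\qquad0\le F(x(\xi))\le y(\xi),\qquad\|\nu(\xi)\|_p\le1,\qquad\|y(\xi)\|_p\le2.\tag{6}$$

**One phase.** Write $y_t=y(\xi_t)$ and $\nu_t=\nu(\xi_t)$. Start with $\xi_0=0$ and $Y_0=T_0y_0$. For $t=1,\dots,T$, form the weights

$$Z_t=Y_{t-1}+y_{t-1}+\chi S(\mathbf 1-\nu_{t-1}^2),\qquad w_t=\big(Z_t/\|Z_t\|_p\big)^{p-1},\tag{7a}$$

$$\omega_t=\begin{cases}(Y_{t-1}/T_0)^{p-2},&\chi=0,\\ w_t+\mathbf 1/K,&\chi=1.\end{cases}\tag{7b}$$

Let $\xi_t$ be an $\eta$-minimizer over $\xi\ge0$ of the convex function

$$\Psi_t(\xi)=\sum_{s=1}^t\langle w_s,y(\xi)\rangle+S\big[\langle\omega_t,\nu(\xi)^2\rangle+\rho(\xi)^2\big]+b\big[(\rho(\xi)^2-\tfrac14)_++|h(\xi)|\big].\tag{7c}$$

The algorithm halts unless

$$\rho(\xi_t)\le1,\qquad|h(\xi_t)|\le4T/b.\tag{8}$$

If (8) holds, it sets $Y_t=Y_{t-1}+y_t$ and continues. The phase returns

$$x^+=x(\bar\xi),\qquad\bar\xi=\frac{\xi_1+\dots+\xi_T}{T_0+T}.\tag{9}$$

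The vector $w_t$ is the gradient of $\|\cdot\|_p$ at $Z_t$. Thus $w_t\ge0$, and $\langle w_t,v\rangle\le\|v\|_p$ for every $v$.

### C. Convergence Analysis

**Lemma 5:** If (8) held at all earlier steps, then $\xi_t$ can be computed in $O(L^5)$ sweeps.

*Proof:* Apply Lemma 3 twice, with a multiplier $\lambda'\in[0,b]$ for $\rho^2-1/4$ and a multiplier $\lambda\in[-b,b]$ for $h$. It remains to find an $\eta/4$-minimizer over $\xi\ge0$ of

$$R(\xi)^2-\langle c,\xi\rangle,\qquad R(\xi)^2=S\langle\omega_t,\nu(\xi)^2\rangle+(S+\lambda')\rho(\xi)^2,\tag{10}$$

where agent $i$ knows $c_j$ for $j\in O_i$. Here $R$ is an $[r,L]$-norm. Also $\|c\|_\infty\le e^{O(L)}$ and

$$\frac{\sqrt S}{N}\|\xi\|_1\le R(\xi)\le e^{O(L)}\|\xi\|_1 .$$

Every point at which (10) is nonpositive therefore has $\|\xi\|_1\le e^{O(L)}$.

Fix at zero the coordinates with $c_j\le e^{-CL}$, for a large constant $C$. Since $R$ is monotone, this loses at most $\eta/8$. If no coordinate remains, return zero.

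On the ray through a point with $\langle c,\xi\rangle=1$, the minimum of (10) is $-1/(4R(\xi)^2)$. It thus suffices to minimize $R$ on this simplex within relative error $e^{-O(L)}$, and then to minimize along the ray. Run (2) in the variables $c_j\xi_j$ from the uniform point. Initially $I$ and $\Delta$ are $O(L)$, so Lemma 4 gives this accuracy in $O(L^3)$ iterations.

An iteration needs only local data and the sums $\nu_1^r,\dots,\nu_K^r$, $\sum_i\sigma_i^L$ and $\langle c,\xi\rangle$. It takes $O(1)$ sweeps. The outputs have norm $e^{O(L)}$, so the two bisections make $O(L^2)$ calls in total. ∎

**Lemma 6:** Suppose $U^*\le U(x)=1$. Then there is $\xi^*\ge0$ with

$$\|y(\xi^*)\|_p\le1-\frac{1-U^*-\varepsilon_0}{40},\qquad\Psi_t(\xi^*)\le t\|y(\xi^*)\|_p+8S\quad(t\le T).\tag{11}$$

Moreover, (8) holds throughout the phase.

*Proof:* Let $x^*$ solve (1). Since $C_i(x_i^*)\le\mathbf 1$, each $x_i^*$ is a convex combination of at most two adjacent options. Let $\zeta$ collect the coefficients, and put $\xi^*=\zeta/40$. Then $h(\xi^*)=0$. The vector $y(\zeta)=\sum_j\zeta_ja_j$ has norm at most $U^*+\varepsilon_0$, which gives the first inequality by convexity.

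Since $K,N\le e^L$, (5) gives $\|\nu(\zeta)\|_q\le2.1e^2$, and $\|\sigma(\zeta)\|_L\le e^2$. Hence $\rho(\xi^*)\le1/2$, and the terms of (7c) with coefficient $b$ vanish at $\xi^*$.

Assume that (8) held before step $t$. If $\chi=0$, then $p\le L$ and $\|Y_{t-1}\|_p\le T_0+2T$. Hölder's inequality gives

$$\langle\omega_t,\nu(\xi^*)^2\rangle\le(1+2/L)^{p-2}\le e^2 .$$

If $\chi=1$, the same quantity is at most $2$. This proves the second inequality at step $t$, and therefore $\Psi_t(\xi_t)\le3T$.

By (5), $\langle w_s,y(\xi)\rangle\ge-\rho(\xi)$. It follows that

$$b\big[(\rho(\xi_t)^2-\tfrac14)_++|h(\xi_t)|\big]\le3T+T\rho(\xi_t).$$

As $b\ge8T$, this forces $\rho(\xi_t)\le1$, and then $|h(\xi_t)|\le4T/b$. ∎

The next lemma contains the acceleration.

**Lemma 7:** If $U^*\le U(x)$, then

$$U(x^+)\le U(x)-\frac{(1-2\varepsilon_0)U(x)-U^*}{40(L+1)}.\tag{12}$$

*Proof:* Scale so that $U(x)=1$, and put $\xi_{T+1}=\xi_T$. Define

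$$\delta_t=\nu(\xi_t-\xi_{t-1}),\qquad\mu_t=\nu\Big(\frac{\xi_t+\xi_{t-1}}2\Big),\qquad H_t=\langle\omega_{t-1}+\mu_t^{q-2},\delta_t^2\rangle,$$

where $H_t$ is used for $2\le t\le T+1$, and $H_{T+1}=0$. The vector $Z_t$ is a prediction of

$$\bar Z_t=Y_t+\chi S(\mathbf 1-\nu_{t+1}^2).$$

The loss caused by this prediction is $E_t=\|\bar Z_t\|_p-\langle w_t,\bar Z_t\rangle$. We show that the curvature of $\Psi_t$ pays for these losses.

*Step 1: Curvature.* Lemma 1 gives

$$\nu_t^2+\nu_{t-1}^2-2\mu_t^2\ge\frac{\delta_t^2}{2L}.$$

If $\mu_t\ne0$, put $\pi=(\mu_t/\|\mu_t\|_q)^{q-2}$. Then $\pi\ge\mu_t^{q-2}$, because $\|\mu_t\|_q\le1$. By Hölder's inequality, $\langle\pi,v^2\rangle\le\|v\|_q^2$ for all $v$, with equality at $v=\mu_t$. Hence

$$\|\nu_t\|_q^2+\|\nu_{t-1}\|_q^2-2\|\mu_t\|_q^2\ge\frac{\langle\mu_t^{q-2},\delta_t^2\rangle}{2L}.$$

This also holds if $\mu_t=0$, since then $\delta_t=0$. All other terms of $\Psi_{t-1}$ are convex, and its value at the midpoint is at least $\Psi_{t-1}(\xi_{t-1})-\eta$. Therefore

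$$\Psi_{t-1}(\xi_t)-\Psi_{t-1}(\xi_{t-1})\ge\frac S{2L}H_t-2\eta=\frac{200p}{T_0}H_t-2\eta.\tag{13}$$

*Step 2: Prediction losses.* By (5) and (6),

$$|\bar Z_t-Z_t|\le3\delta_t+2\chi\delta_{t+1},\qquad\|\bar Z_t-Z_t\|_p\le4 .$$

Every $v$ on the segment from $Z_t$ to $\bar Z_t$ satisfies $v\ge Y_0$, so $\|v\|_p\ge T_0$. Write $\hat v=v/\|v\|_p$. The Hessian of $\|\cdot\|_p$ at $v$ is at most $(p/T_0)\operatorname{diag}(\hat v^{p-2})$. By Taylor's theorem, for some $v$ on the segment,

$$E_t\le\frac p{2T_0}\big\langle\hat v^{p-2},(\bar Z_t-Z_t)^2\big\rangle.\tag{14}$$

Hölder's inequality gives $E_1\le8p/T_0$. For $t\ge2$, we use $T_0\ge500p$ and distinguish two cases.

Suppose $\chi=0$, so that $q=p$. Both $y_{t-1}$ and $y_t$ are at most $y_0+2\mu_t$, and $Y_{t-2}\ge T_0y_0$. Hence

$$\hat v\le\frac{Y_{t-2}+2y_0+4\mu_t}{T_0}\le\Big(1+\frac6{T_0}\Big)\max\Big\{\frac{Y_{t-2}}{T_0},\mu_t\Big\}.$$

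This gives $\hat v^{p-2}\le e(\omega_{t-1}+\mu_t^{q-2})$.

Suppose $\chi=1$, and let $s\in\{t-1,t\}$. Since $\|Z_t-Z_{t-1}\|_p\le6$, we have $\|v-Z_s\|_p\le10$. Thus $\hat v_k\le z+20/T_0$, where $z=Z_{s,k}/\|Z_s\|_p$.

- If $z\ge1/4$, then $\hat v_k^{p-2}\le ez^{p-2}\le4ew_{s,k}$.
- If $z<1/4$, then $\hat v_k\le1/e$. Since $p>\log K$, this gives $\hat v_k^{p-2}\le e^2/K$.

So $\hat v^{p-2}\le11\omega_s$ for both values of $s$.

Use $(3\delta_t+2\chi\delta_{t+1})^2\le18\delta_t^2+8\chi\delta_{t+1}^2$ in (14). In either case,

$$E_t\le\frac{100p}{T_0}(H_t+H_{t+1}),\qquad2\le t\le T.\tag{15}$$

*Step 3: Lyapunov function.* Let

$$V_t=\langle w_t,Y_t+\chi S\mathbf 1\rangle-\Psi_t(\xi_t).$$

Since $\Psi_1(\xi_1)\ge\langle w_1,y_1\rangle$ and $\chi\|\mathbf 1\|_p\le e$, we have $V_1\le T_0+eS$. From (7c),

$$V_{t+1}-V_t=\langle w_{t+1}-w_t,Y_t+\chi S\mathbf 1\rangle-S\langle\omega_{t+1}-\omega_t,\nu_{t+1}^2\rangle-\big[\Psi_t(\xi_{t+1})-\Psi_t(\xi_t)\big].$$

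If $\chi=0$, then $\omega_{t+1}\ge\omega_t$. If $\chi=1$, then $\omega_{t+1}-\omega_t=w_{t+1}-w_t$. In both cases the first two terms add up to at most $\langle w_{t+1}-w_t,\bar Z_t\rangle\le E_t$.

At the last step,

$$\|Y_T\|_p\le\|\bar Z_T\|_p\le E_T+V_T+\Psi_T(\xi_T).$$

Sum the increments of $V_t$. The terms $H_t$ in (15) are cancelled by those in (13). With (11), this leaves

$$\|Y_T\|_p\le T_0+eS+\frac{8p}{T_0}+2T\eta+\Psi_T(\xi^*)+\eta\le T_0+T\|y(\xi^*)\|_p+13S .$$

Finally, $13S/T=5200p/T^2\le\varepsilon_0/40$. By (6) and (9),

$$U(x^+)\le\|y(\bar\xi)\|_p=\frac{\|Y_T\|_p}{(L+1)T}.$$

The first inequality of (11) now gives (12). ∎

> **Algorithm 1: Network $L_p$ Compromise**
>
> *Initialization:* Build the spanning tree, modify the costs and $p$, and set $x=d$.
>
> *Phases:* Repeat $J$ times.
> 1. Rescale the costs and choose the options.
> 2. For $t=1,\dots,T$, form the weights (7a)–(7b) and compute $\xi_t$ by Lemma 5. Go to the output step if (8) fails.
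> 3. Replace $x$ by $x^+$ from (9).
>
> *Output:* The visited allocation with the smallest value of $U$.

**Theorem 1:** Let Assumptions 1 and 2 hold, let $2\le p\le\infty$ and $\varepsilon,\tau\in(0,1/2]$, and put $P=\min\{p,1/\varepsilon\}$. Algorithm 1 is deterministic and returns an $(\varepsilon,\tau)$-compromise in

$$O\big(DL^8\sqrt{P/\varepsilon}\big)$$

rounds, with messages of $O(KL^2)$ bits, where $L=\Theta(\log(NK/(\varepsilon\tau)))$.

*Proof:* By (8) and (9), a completed phase changes the imbalance to

$$\beta^+=\Big(1-\frac1{40(L+1)}\Big)\beta+\frac{1}{T_0+T}\sum_{t=1}^Th(\xi_t).$$

Thus $|\beta^+|\le|\beta|+4T/b$, and every visited allocation has imbalance at most $\tau/2$.

If some visited allocation has $U(x)<U^*$, the output is good enough. Otherwise Lemma 6 shows that all phases are completed. By Lemma 7, each phase multiplies the positive part of $U(x)-U^*/(1-2\varepsilon_0)$ by at most $1-1/(70L)$. After $J$ phases, (4) gives

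$$U(x)\le\frac{U^*}{1-2\varepsilon_0}+2e^{-L}\le(1+4\varepsilon_0)U^*.$$

The number of sweeps is $O(JTL^5)$. The modified exponent is $O(LP)$, and $P\le\sqrt{P/\varepsilon}$, so $T=O(L\sqrt{P/\varepsilon})$. This gives the round bound.

It remains to bound the message length. Only network sums are rounded, and all agents compute with the same rounded values. Let $\delta=e^{-C'L}$, with $C'$ a sufficiently large constant. After the modification of the costs, all entries of $a_j$, $\bar a_j$, $Y_t$ and $Z_t$ lie between $e^{-O(L)}$ and $e^{O(L)}$. Rounding has three effects.

1. The sums in iteration (2) have positive terms and are sent in floating point with relative error $\delta$. After normalization, each new iterate is correct up to factors $e^{O(L\delta)}$. This adds $O(L\delta)$ to the right side of (3). Since $\xi_jg_j\le1$ and $\log W\le2\Delta$, one iteration multiplies $\max_j\log(1/\xi_j)$ by at most $1+\alpha$ and adds $O(L)$. Exponents of $O(L^2)$ bits therefore suffice.
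2. Absolute errors of order $\delta$ in the values of $h$ and $\rho^2$ add $O(b\delta)$ to the error in Lemma 3.
3. Relative errors $\delta$ in $Y_t$, $Z_t$ and the scale $U(x)$, the last rounded upward, change $w_t$ and $\omega_t$ by factors $e^{O(p\delta)}$. The inequality $\langle w_t,v\rangle\le\|v\|_p$ and the relations for $\omega_{t+1}-\omega_t$ in Step 3 remain exact. Each $E_t$ changes by at most $e^{O(L)}\delta$.

For large $C'$, these errors are absorbed by the slack in the constants of Lemmas 5–7. ∎

The same analysis applies when the options are given explicitly.

**Corollary 1:** Suppose each of $N$ jobs has a finite list of vectors in $\mathbb R^K_{\ge0}$, with $n$ vectors and $M$ nonzero entries in total. Each job chooses a convex combination of its vectors. For $2\le p\le\infty$, the $L_p$ norm of the total can be minimized within a factor $1+\varepsilon$ in $\tilde O(\sqrt{P/\varepsilon})$ steps. Each step has logarithmic depth and uses $O(M+n+K)$ arithmetic operations, counting real powers as operations.

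*Proof:* Use the listed vectors as options, omit $h$, and do not shift the costs. Start from each job's vector of least $\ell_1$ norm. This is a $K$-approximation, so $O(L^2)$ phases suffice, with $L=\Theta(\log(nK/\varepsilon))$.

In each phase, discard the options having a scaled entry above $2n/\varepsilon_0$. In an optimal solution, each job puts total weight at most $\varepsilon_0/2$ on such options. Renormalizing the other weights gives $\zeta$ with $\|y(\zeta)\|_p\le U^*+\varepsilon_0$. The proofs of Lemmas 5–7 now apply.

The vector $\bar a_j$ is common to all options of a job, and its support lies in the union of their supports. Terms containing it are evaluated once per job, which gives the work bound. ∎

*Remark 3:* For $p=\infty$, Corollary 1 gives depth $\tilde O(1/\varepsilon)$ and work $\tilde O((M+n+K)/\varepsilon)$, independent of the width. The case $N=1$ is a packing program, where the rate $1/\varepsilon$ is known [9], [10]. Options with one nonzero entry give fractional makespan minimization on unrelated machines. General mixed packing–covering programs are not covered.

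## IV. WORST-CASE EXAMPLES

This section shows that neither longer messages nor randomization can improve the rate of Theorem 1 in general.

**Theorem 2:** There are absolute constants $c_0,\varepsilon_1>0$ with the following property. Let $2\le p\le\infty$, $0<\varepsilon\le\varepsilon_1$ and $P=\min\{p,1/\varepsilon\}$, and let $D_0,B$ be positive integers. There are

$$N=(D_0B/\varepsilon)^{O(1)},\qquad K=O(\varepsilon^{-3}\log N),$$

and a tree on $N$ agents with maximum degree three and diameter between $D_0$ and $D_0+O(\log N)$. On this tree, consider any algorithm with $B$-bit messages and shared randomness that returns an $(\varepsilon,\varepsilon^2)$-compromise with probability at least $2/3$ for all linear costs satisfying Assumption 1. Its worst-case number of rounds is at least

$$c_0D_0\sqrt{P/\varepsilon}.$$

### A. Construction

Put $G=\lfloor\sqrt{P/\varepsilon}/600\rfloor$, which is at least $8$ when $\varepsilon_1$ is small. Take a pointer chasing instance on $m$ points with pointers $v_0,\dots,v_{G-1}$.

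By Hoeffding's inequality and a union bound, there are $g_1,\dots,g_m\in\{-1,1\}^s$, with $s=O(G^2\log m)$, such that

$$|\langle g_u,g_v\rangle|\le\frac{s}{4G}\qquad(u\ne v).\tag{16}$$

Consider layers $l=0,\dots,G-1$, read modulo $G$. Create one agent for each of the following arcs:

- for $l\ge1$ and every $u$, an arc of group $l$ from $(l-1,u)$ to $(l,f_l(u))$;
- for every even $u$, an arc of group $0$ from $(G-1,u)$ to $(0,1)$.

There are $K=3Gs$ objectives, indexed by $(l,a,+)$, $(l,a,-)$ and $(l,a,0)$, where $1\le a\le s$. The agent $i$ of an arc from $(l-1,u)$ to $(l,v)$ has a coefficient vector $A_i$ with the entries

$$1\pm g_{v,a}\ \text{ at }(l,a,\pm),\qquad1\mp g_{u,a}\ \text{ at }(l-1,a,\pm),\qquad2\ \text{ at }(l,a,0),$$

and zeros elsewhere. Add $D_0$ relay agents with $A_i=2\cdot\mathbf 1$. Every agent has $X_i=[0,1]$ and

$$C_i(x_i)=\tfrac12K^{-1/p}A_ix_i .$$

One fixed agent has demand $1$ and all others have demand $0$. Assumption 1 holds.

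Arrange the agents of the odd groups in one balanced binary tree, and those of the even groups in another. Join the two roots by a path through the relays.

### B. Gap Between the Optimal Values

**Lemma 8:** If $v_{G-1}$ is even, then $U^*\le1/G$. If it is odd, then $U^*\ge(1+5\varepsilon)/G$.

*Proof:* Moving resource from a relay to an arc increases no objective, so we may ignore the relays. For a feasible $x$, put

$$\theta=\frac G2\sum_iA_ix_i-\mathbf 1 .$$

The entries of each $A_i$ sum to $6s$, so $\theta$ has mean zero. Moreover, $GU(x)$ is the power mean of order $p$ of the entries of $\mathbf 1+\theta$.

If $v_{G-1}$ is even, the arcs through the points $(l,v_l)$ form a cycle. Giving $1/G$ to each of them yields $\theta=0$.

Suppose that $v_{G-1}$ is odd, and let $\Gamma$ be the resource given to group $0$. Consider

$$\Sigma=\frac1s\sum_{l,a}g_{v_l,a}\big(\theta_{l,a,+}-\theta_{l,a,-}\big).$$

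An arc $i$ from $(l-1,u)$ to $(l,v)$ contributes $Gx_i$ times

$$\frac{\langle g_{v_l},g_v\rangle-\langle g_{v_{l-1}},g_u\rangle}{s}.$$

For $l\ge1$, this factor is zero if $u=v_{l-1}$, and is at least $-1/(2G)$ otherwise, by (16). For $l=0$, we have $v=v_0$ and $u\ne v_{G-1}$, so the factor is at least $1-1/(4G)$. Hence $\Sigma\ge G\Gamma-1/2$.

On the other hand, $\theta_{0,a,0}=G\Gamma-1$ for every $a$, and these coordinates do not occur in $\Sigma$. Therefore

$$\frac{\|\theta\|_1}{s}\ge\Sigma+(1-G\Gamma)\ge\frac12 .$$

So the mean of $|\theta|$ is at least $\theta_0=1/(6G)$.

Let $p_0=\min\{p,3G\}$ and $\varphi(z)=(1+z)_+^{p_0}-1-p_0z$. The second derivative of $\varphi$ is nonnegative and nondecreasing, so $\varphi(z)\ge\varphi(-|z|)$. The function $z\mapsto\varphi(-z)$ is convex and nondecreasing for $z\ge0$. Jensen's inequality and $p_0\theta_0\le1/2$ give

$$\frac1K\sum_k(1+\theta_k)^{p_0}-1\ge\varphi(-\theta_0)\ge\frac{p_0(p_0-1)}2(1-\theta_0)^{p_0-2}\theta_0^2\ge\frac{p_0^2\theta_0^2}8 .$$

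Power means increase with their order, and $p_0^2\theta_0^2/8\le1/32$. By the choice of $G$,

$$GU(x)\ge1+\frac{p_0\theta_0^2}{10}=1+\frac{\min\{p,3G\}}{360G^2}\ge1+5\varepsilon.\qquad∎$$

### C. Proof of Theorem 2

Let $x$ be an $(\varepsilon,\varepsilon^2)$-compromise, and note that $\varepsilon^2\le\varepsilon/G$. In the even case, Lemma 8 gives $GU(x)\le1+2\varepsilon$. In the odd case, $x/\sum_ix_i$ is feasible, so

$$GU(x)\ge(1-\varepsilon^2)(1+5\varepsilon)\ge1+3\varepsilon .$$

An estimate of $U(x)$ within $\varepsilon^2/4$ therefore reveals the parity of $v_{G-1}$.

Suppose the algorithm uses at most $D_0I_0$ rounds, where $I_0=\lfloor(G-4)/2\rfloor$. Alice knows the inputs in the first binary tree and Bob those in the second. Both know the inputs of the relays.

They simulate the algorithm in blocks of $D_0$ rounds. The roots are at distance $D_0+1$, so a message sent by one root cannot influence the other root within the same block. Each party can thus simulate its own tree for a whole block. Alice and then Bob transmit the messages that their roots sent onto the path. From these, both reconstruct the states of the relays.

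After the last block, Alice sends her tree's contribution to $F(x)$, with error at most $\varepsilon^2/(4K)$ per coordinate. Bob then announces the parity. This protocol has at most $2I_0+2\le G-2$ messages and uses

$$O\big(GD_0B+K\log(K/\varepsilon)\big)$$

bits. Since $K=O(G^3\log m)$, a sufficiently large $m=(D_0B/\varepsilon)^{O(1)}$ contradicts Lemma 2 with $T=G-1$. Hence more than $D_0I_0=\Omega(D_0\sqrt{P/\varepsilon})$ rounds are needed. ∎

*Remark 4:* Take $B=\lceil(D_0/\varepsilon)^C\rceil$ for any sufficiently large constant $C$. Then $B$ exceeds the message length of Algorithm 1, so Theorems 1 and 2 apply to the same instances and agree up to logarithmic factors. Theorem 2 does not exclude faster algorithms when $K$ is small compared with $1/\varepsilon$.

## V. CONCLUSION

For nonnegative convex costs on bounded intervals and $2\le p\le\infty$, the network $L_p$ compromise can be approximated in $\tilde O(D\sqrt{\min\{p,1/\varepsilon\}/\varepsilon})$ rounds. The agents exchange only aggregated vectors of length $O(K)$, and they need no information about slopes, curvatures or the optimal weights. With sufficiently many objectives, no algorithm with polynomially long messages is faster in the worst case by more than logarithmic factors. The constants and the power of the logarithm have not been optimized, and the range $1<p<2$ is not treated here.
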